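# Optimality of the epsilon-net method for separable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Wu maximize $\langle Q,\rho\rangle$ over separable states, for $Q$ a sum of $M$ product operators, by enumerating a net of expectation values. We ask how much of this enumeration is necessary, and answer in all three settings where they use it. For fixed $M$, additive error $\delta$ is achievable in time $\delta^{-(M-1)/2}\,\mathrm{poly}(d,\log\frac1\delta)$. Under the Strong Exponential Time Hypothesis, this exponent is optimal up to an additive constant. For $l$-local Hamiltonians on two parties of $n$ qubits, the separable ground energy takes time $2^{\Theta(n^{\lfloor l/2\rfloor}\log n)}$ under the Exponential Time Hypothesis. So, unlike the ordinary ground energy, it cannot be computed in time polynomial in the dimension, even for $l=2$. Finally, QMA(2) with an exponentially small gap and $r$ gates across the two proofs equals polynomial-space verification of a classical proof of length $4^r\,\mathrm{poly}(n)$. This last result is unconditional and interpolates between PSPACE and NEXP.

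## 1 Introduction

The largest expectation value of an observable over all quantum states is an eigenvalue, and can be found in time polynomial in the dimension. Restricting to unentangled states gives a much harder problem, which underlies entanglement testing, mean-field theory and the class QMA(2).

**Problem 1.** Given a Hermitian $Q$ on $\mathcal A_1\otimes\mathcal A_2$, where both factors have dimension $d$, approximate
$$\mathrm{OptSep}(Q)=\max_{\rho,\sigma}\ \langle Q,\rho\otimes\sigma\rangle$$
with additive error $\delta$. Here $\rho$ and $\sigma$ range over density operators.

Call $Q$ *$M$-decomposable* if it is given as $\sum_{i=1}^M A_i\otimes B_i$ with Hermitian $A_i,B_i$ of norm at most 1. Each party then sees the other only through $M$ expectation values. Shi and Wu [SW11] enumerate these values and solve Problem 1 in time $(M/\delta)^{2M}\mathrm{poly}(d,M,1/\delta)$. They give two applications. First, QMA(2) protocols with $O(\log n)$ gates across the proofs can be simulated in PSPACE. Second, the separable ground energy of an $l$-local Hamiltonian can be found in time $2^{O(n^l\log n)}$, which is quasi-polynomial in $d=2^n$.

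A point of the net is a guess of order $M\log(1/\delta)$ bits. It is not obvious that all these bits are needed. The objective is convex in the guessed vector, so one might hope to guess a few digits of each coordinate and compute the rest. For local Hamiltonians one might also hope for time $\mathrm{poly}(d)$, since the separable problem is QMA-complete just like the ordinary one [CS12]. This leads to our question: **how many bits of a net point really have to be guessed?**

**Hardness results.** Problem 1 is NP-hard at inverse polynomial error [Gur03, BT09, Gha10], and has a conditional quasi-polynomial lower bound at constant error [HM13]. In these reductions $M$ grows with the instance, so they do not constrain the exponent of $1/\delta$ at fixed $M$. The related problem of the spectral norm of an $M\times d\times d$ tensor is solvable in polynomial time for fixed $M$ [HJL22]. The improved algorithms of [BH15, JWX26] are exponential in a power of $1/\delta$ and address a different regime.

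For local Hamiltonians, the best lower bounds we know of are singly exponential in $n$. They are inherited from the ordinary problem [CHLS26]. With an exponentially small gap, QMA equals PSPACE [FL16] and QMA(2) equals NEXP [Per12].

The construction closest to ours is due to Gharibian and Rudolph [GR22]. They embed a long classical proof into two unentangled history states, using new product terms for each proof bit.

**Our contributions.** We use the expectation values of one party as an *oracle* for the other. A history state [KSV02] can consult the same expectation values at many time steps without increasing $M$. With $q$ consultations, phase estimation extracts about $\log q$ bits from each coordinate. A clock of length $q$ costs a factor $q^{-2}$ in the gap. At error $\delta$, each coordinate therefore carries $\frac12\log(1/\delta)$ usable bits. This matches an algorithm, because a net of resolution $\sqrt\delta$ turns out to suffice.

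**1.** The first result determines the dependence on the error.

**Theorem 1** (Informal. See Sections 2 and 3). *For fixed $M$, Problem 1 can be solved in time $\delta^{-(M-1)/2}\mathrm{poly}(d,\log\frac1\delta)$. Under SETH, for $M\ge6$, instances with $d\le1/\delta$ require time $\delta^{-(M-1)/2+o(1)}$.*

**2.** The same reduction measures what a gate across two proofs is worth.

**Theorem 2** (Informal. See Section 4). *QMA(2) with an exponentially small gap and $r(n)\ge2$ CNOT gates across the proofs is exactly the class of languages with classical proofs of length $4^{r(n)}\mathrm{poly}(n)$ that can be checked in polynomial space.*

**3.** Locality restricts how the oracle can be queried, so the third result needs a separate construction.

**Theorem 3** (Informal. See Section 5). *For fixed $k,l\ge2$, the $k$-partite $l$-local Hamiltonian problem can be solved in time $2^{O(n^{\lfloor l/2\rfloor}\log n)}$. Under ETH this is optimal up to the constant in the exponent.*

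In particular, the complexity for 2-local Hamiltonians is $d^{\Theta(\log\log d)}$.

**Open problems.** All our lower bounds use small error. We do not know whether the separable ground energy of a local Hamiltonian $H$ can be approximated within $\epsilon\|H\|$ in time $\mathrm{poly}(d)$ for each constant $\epsilon$. We also have no analogue of Theorem 2 for a constant gap.

**Organization.** Section 2 gives the smaller net. Section 3 contains the main reduction. Section 4 treats QMA(2), and Section 5 treats local Hamiltonians. Two routine lemmas are proved in the appendix.

**Notation.** We write $\langle X,Y\rangle=\operatorname{Tr}X^*Y$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and a *contraction* is an operator of norm at most 1. We write $\mathbb T$ for the complex unit circle. Reductions round matrix entries with error far below the promise gap, rescaling slightly to preserve norm bounds.

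The Exponential Time Hypothesis (ETH) says that, for some $\eta>0$, 3-SAT on $N$ variables has no $O(2^{\eta N})$ algorithm. The strong form (SETH) says that for every $\eta>0$ there is a clause width $w$ for which $w$-SAT has no $O(2^{(1-\eta)N})$ algorithm.

## 2 Epsilon Net

Following [SW11], let
$$\mathrm{SP}(A)=\{(\langle A_1,\rho\rangle,\dots,\langle A_M,\rho\rangle):\rho\text{ a density operator}\}\subseteq[-1,1]^M.$$
Put $A(y)=\sum_iy_iA_i$, and define $\mathrm{SP}(B)$ and $B(\xi)$ in the same way. Then
$$\mathrm{OptSep}(Q)=\max_{\xi\in \mathrm{SP}(A),\,y\in \mathrm{SP}(B)}\xi\cdot y=\max_{\xi\in \mathrm{SP}(A)}\lambda_{\max}(B(\xi))=\max_{y\in \mathrm{SP}(B)}\lambda_{\max}(A(y)).\tag{1}$$

So we only need a finite subset of $\mathrm{SP}(A)$ on which every linear function nearly attains its maximum. The classical construction of Bronshtein and Ivanov [BI75] provides one.

**Lemma 4.** *Let $K\subseteq[-1,1]^M$ be compact and convex, with nearest-point map $\mathrm{proj}$. Let $\mathcal N$ be a Euclidean $\epsilon$-net of the boundary of $[-2,2]^M$. For every $y\in\mathbb R^M$,*
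$$\max_{p\in\mathcal N}\ y\cdot\mathrm{proj}(p)\ \ge\ \max_{\xi\in K}y\cdot\xi-\|y\|\epsilon^2/4.$$

*Proof.* Assume $\|y\|=1$ and let $\xi$ attain the maximum. For some $t\ge1$, the point $p=\xi+ty$ lies on the boundary. Choose $p'\in\mathcal N$ within $\epsilon$ of $p$, and let $\xi'=\mathrm{proj}(p')$. Convexity gives $(p'-\xi')\cdot(\xi-\xi')\le0$. Hence
$$t\,y\cdot(\xi-\xi')\le(p-p')\cdot(\xi-\xi')-\|\xi-\xi'\|^2\le\epsilon^2/4.\qquad\square$$

**Theorem 5.** *For $M$-decomposable $Q$ and $0<\delta<1$, Problem 1 can be solved in time $M^{O(M)}\delta^{-(M-1)/2}\mathrm{poly}(d,\log\frac1\delta)$.*

*Proof.* Place a grid of spacing $\sqrt\delta/M$ on each facet of $[-2,2]^M$. This gives an $\epsilon$-net with $\epsilon^2\le\delta/M$ and $M^{O(M)}\delta^{-(M-1)/2}$ points.

For each point, compute its projection $\xi$ onto $\mathrm{SP}(A)$ within distance $\delta/(4M)$. This is a convex quadratic minimization over density operators. The ellipsoid method [GLS93] solves it in time $\mathrm{poly}(d,M,\log\frac1\delta)$, since error $\eta$ in the squared distance gives error at most $\sqrt\eta$ in $\xi$.

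Compute each $\lambda_{\max}(B(\xi))$ within $\delta/4$ and return the largest value. By (1) and Lemma 4, the net loses at most $\delta/4$. The approximate projections contribute at most another $\delta/4$. $\square$

**Remarks.** Shi and Wu also allow non-Hermitian factors. For fixed $M$ this makes no difference. Taking Hermitian parts gives $2M$ terms with Hermitian factors. While more than $M$ terms remain, the factors on one side satisfy a real linear relation. Eliminating the factor with the largest coefficient at most doubles the norms on the other side. Thus $2^{-M}Q$ is $M$-decomposable in our sense.

## 3 The Main Reduction

We first define the computations to be embedded. They are query algorithms that may discard amplitude.

**Definition 1.** A *checker* of dimension $D$, making $\tau\ge1$ queries to an $N$-bit proof, consists of contractions $K_0,\dots,K_\tau$ on $\mathbb C^D$ and an address map $j:\{0,\dots,D-1\}\to\{0,\dots,N\}$. For $x\in\{0,1\}^N$, set $x_0=0$ and
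$$O_x|w\rangle=(-1)^{x_{j(w)}}|w\rangle,\qquad\alpha(x)=\langle0|K_\tau O_xK_{\tau-1}\cdots O_xK_0|0\rangle.$$
The checker is *satisfiable* if $\alpha(x)=1$ for some $x$. It is *null* if $\alpha(x)=0$ for all $x$.

A checker can XOR an addressed proof bit into a target qubit. Let $j(w)$ be the content of an address register when the target is 1, and 0 otherwise, and conjugate the query by a Hadamard gate on the target.

Fix $M\ge2$ and $b\ge1$, and put $q=4M\cdot2^b$. Fix a checker with $N=(M-1)b$; shorter proofs can be padded. For a unit vector $y\in\mathbb R^M$, let $R(y)=I-2yy^{\mathsf T}$. The first step stores the whole proof in this one reflection.

**Lemma 6.** *There is a sequence of $T=O(\tau q)$ operations on $\mathcal X=\mathbb C^D\otimes\mathbb C^q\otimes\mathbb C^M$ with the following properties. Each operation is either a contraction independent of $y$, or $R(y)$ on the third register controlled by the second. For unit $y$, their product is $\tilde\alpha(y)|e\rangle\langle e|$, where $e$ is a fixed basis vector. Moreover:*

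*(a) if the checker is satisfiable, then $\tilde\alpha(y)=1$ for some unit $y$;*

*(b) if the checker is null, then $|\tilde\alpha(y)|\le1-\frac1{4\tau}$ for every unit $y$.*

*Proof.* Identify the nonzero addresses with pairs $(i,h)$, where $1\le i<M$ and $0\le h<b$. For address 0, put $i=1$. Let $e_1,\dots,e_M$ be the basis of the third register.

Let $E$ be the following amplitude estimation circuit [BHMT02]. The index $i$ is taken from the address $j(w)$ of the first register.

1. Exchange $e_1$ and $e_i$ in the third register.
2. Apply the Fourier transform over $\mathbb Z_q$ to the second register.
3. For $t=1,\dots,q-1$, apply $-R(y)R(e_i)$ if the second register holds a value at least $t$.
4. Apply the inverse Fourier transform.

Let $S$ be the diagonal sign operator defined as follows. If the address is $(i,h)$ and the second register holds $a$, the sign is $-1$ exactly when bit $h$ of $\min(a,q-a)$ is 1. At address 0 the sign is $+1$. Let $P$ project the last two registers onto $|0\rangle\otimes e_1$.

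On the range of $P$, the operator $PE^*SE$ acts as
$$D_y|w\rangle=\beta_{j(w)}|w\rangle,$$
where the numbers $\beta_j\in[-1,1]$ depend on $y$, and $\beta_0=1$.

Our sequence is the checker with each query replaced by $PE^*SE$. It begins and ends with the projection onto $e=|0\rangle|0\rangle\otimes e_1$. Thus
$$\tilde\alpha(y)=\langle0|K_\tau D_y\cdots D_yK_0|0\rangle.$$

(a) Suppose $\alpha(x)=1$. For $i<M$, put
$$a_i=\sum_h2^hx_{(i,h)},\qquad y_i=\sin(\pi a_i/q).$$
Since $0\le y_i\le\pi/(4M)$, we can choose $y_M$ to make $y$ a unit vector. On the plane spanned by $y$ and $e_i$, the operator $-R(y)R(e_i)$ is a rotation by $\pm2\pi a_i/q$. Phase estimation is therefore exact: after $E$, the second register is supported on $\pm a_i$ modulo $q$. Since $a_i<q/2$, we get $D_y=O_x$, and so $\tilde\alpha(y)=1$.

(b) Given a unit vector $y$, choose $x$ so that $(-1)^{x_j}\beta_j=|\beta_j|$ for all $j$. The inequality $(1-|\beta|)^2\le1-\beta^2$ gives, for every vector $\psi$,
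$$\|(D_y-O_x)\psi\|^2\le\|\psi\|^2-\|D_y\psi\|^2.$$
Let $\psi_t$ be the vector just before the $t$-th application of $D_y$. We have $\|\psi_1\|\le1$, $\|\psi_{t+1}\|\le\|D_y\psi_t\|$ and $|\tilde\alpha(y)|\le\|D_y\psi_\tau\|$. Summing over $t$,
$$\sum_{t=1}^\tau\|(D_y-O_x)\psi_t\|^2\le1-|\tilde\alpha(y)|^2.$$
Now replace the copies of $D_y$ by $O_x$ one at a time, starting from the last, as in the hybrid argument of [BBBV97]. Since $\alpha(x)=0$,
$$|\tilde\alpha(y)|\le\sum_t\|(D_y-O_x)\psi_t\|\le\sqrt{\tau(1-|\tilde\alpha(y)|^2)}.$$
Thus $|\tilde\alpha(y)|^2\le1-\frac1{\tau+1}$, which implies (b). $\square$

The reflection $R(y)$ is quadratic in $y$, so inserting it directly into a clock construction would take order $M^2$ product terms. We avoid this by splitting it into two linear steps.

**Theorem 7.** *There is an $M$-decomposable $Q$ with $d=O(\tau Dq^2M^2)$ such that:*

*(a) if the checker is satisfiable, then $\mathrm{OptSep}(Q)=1$;*

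*(b) if the checker is null, then $\mathrm{OptSep}(Q)\le1-\gamma/(\tau^4q^2)$, where $\gamma>0$ is an absolute constant.*

*Given oracles for $j$ and the entries of the $K_t$, any entry of $A_i$ or $B_i$ can be computed to $p$ bits in time $\mathrm{poly}(p,\log(\tau Dq))$.*

*Proof.* Define $V(y):\mathbb C^M\to\mathbb C\oplus\mathbb C^{\binom M2}$ by
$$V(y)\psi=\Big(\sum_iy_i\psi_i,\ (y_i\psi_{i'}-y_{i'}\psi_i)_{i<i'}\Big).$$
This map is linear in $y$. By Lagrange's identity it is an isometry for unit $y$. If $Z$ negates the first output coordinate, then
$$V(y)^*ZV(y)=R(y).$$

Apply $V(y)$ to the third register, and call the resulting space $\mathcal X'$. For unit $y$, a fixed contraction $K$ factors as $V(y)^*\cdot V(y)K$. A controlled reflection factors as $V(y)^*\cdot Z'V(y)$, where $Z'$ is $Z$ with the same control.

Lemma 6 therefore gives $L=2T$ maps $C_t(y):\mathcal X_{t-1}\to\mathcal X_t$, each linear in $y$. Here $\mathcal X_t$ is a copy of $\mathcal X$ for even $t$ and of $\mathcal X'$ for odd $t$. For unit $y$ these maps are contractions, and
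$$C_L(y)\cdots C_1(y)=\tilde\alpha(y)|e\rangle\langle e|.$$

Identify $\mathcal X_L$ with $\mathcal X_0$. Let $U(y)$ be the operator on $\mathcal A_1=\bigoplus_{t=0}^{L-1}\mathcal X_t$ that acts on $\mathcal X_{t-1}$ as $C_t(y)$. It is linear in $y$ and is a contraction for unit $y$. Define
$$A_i=\tfrac12\big(U(e_i)+U(e_i)^*\big),\qquad B_i=|0\rangle\langle i|+|i\rangle\langle0|\qquad(1\le i\le M),$$
padding the $B_i$ with zeros to dimension $d$. These are Hermitian contractions. The set $\mathrm{SP}(B)$ is the unit ball of $\mathbb R^M$; a unit vector $y$ is attained by $(|0\rangle+\sum_iy_i|i\rangle)/\sqrt2$. By (1),
$$\mathrm{OptSep}(Q)=\max_{\|y\|\le1}\lambda_{\max}\Big(\frac{U(y)+U(y)^*}2\Big)\le1.$$

If $\tilde\alpha(y)=1$, then $U(y)$ fixes the nonzero vector $\bigoplus_{t=0}^{L-1}C_t\cdots C_1e$. This proves (a).

For (b), homogeneity lets us assume $\|y\|=1$. Write $U=U(y)$, and suppose a unit vector $\psi$ has $\operatorname{Re}\langle\psi|U|\psi\rangle=1-\epsilon$. Then $\|U\psi-\psi\|^2\le2\epsilon$, and so
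$$\|U^{2L}\psi-\psi\|\le2L\sqrt{2\epsilon}.$$
On the other hand, $U^{2L}$ is block diagonal. Each block is a product of contractions containing the full product $C_L\cdots C_1$. Hence $\|U^{2L}\|\le1-\frac1{4\tau}$. Comparing the two bounds gives $\epsilon\ge1/(128\tau^2L^2)$, and $L=O(\tau q)$.

Finally, every row of $V(e_i)$ has at most one nonzero entry, equal to $\pm1$. Apart from the $K_t$, the operations in Lemma 6 are explicit permutations, diagonal matrices and Fourier transforms. This gives the claim about entries. $\square$

**Corollary 8.** *Fix $M\ge6$ and $0<\epsilon<1$. Under SETH, Problem 1 for $M$-decomposable $Q$ cannot be solved in time $O(\delta^{-(M-1)/2+\epsilon})$, even when $d\le1/\delta$. Under ETH, with $M$ part of the input, it cannot be solved in time $f(M)(d/\delta)^{o(M)}$ for any function $f$.*

*Proof.* Take a CNF formula of constant width on $N$ variables. For each clause in turn, the checker loads the variables of the clause, projects onto the satisfying patterns, and unloads them. Its amplitude is 1 on satisfying assignments and 0 on all others. Both $\tau$ and $D$ are polynomial in $N$.

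Apply Theorem 7 with $b=\lceil N/(M-1)\rceil$. We can choose $\delta$ smaller than both $1/d$ and a tenth of the gap, with
$$1/\delta=2^{2N/(M-1)}\,\mathrm{poly}(N).$$
Writing down the instance takes time $2^{4N/(M-1)}\mathrm{poly}(N)\le2^{4N/5}\mathrm{poly}(N)$.

An algorithm of the first kind would then decide the formula in further time $2^{(1-2\epsilon/(M-1))N}\mathrm{poly}(N)$. Neither exponent depends on the clause width, which contradicts SETH. An algorithm of the second kind, used with a large enough constant $M$, would solve 3-SAT in time $O(2^{\eta N})$ for any prescribed $\eta>0$. $\square$

**Remarks.** Under SETH, a running time $f(M)\,d^C\delta^{-a}$ requires $a\ge(M-1)/2-C$. Together with Theorem 5, the optimal exponent is $M/2+O(1)$.

Since $L$ is even, the spectrum of $A(y)$ in our instances is symmetric about zero. The optimum is therefore $\max_{\|y\|=1}\|A(y)\|$. After separating real and imaginary parts, this is the spectral norm of a real $M\times2d\times2d$ tensor. Under ETH, the degree of the polynomial running time for that problem [HJL22] thus cannot be $o(M)$.

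## 4 Variants of QMA(2) with few crossing gates

A verifier is a polynomial-time generated circuit of CNOT gates and single-qubit gates with efficiently computable entries. Its qubits are divided into two sides. Each side holds one proof of polynomial size and some ancillas, and the output is on side 1. A CNOT is *crossing* if its two qubits are on different sides.

**Definition 2.** $\mathrm{PreciseQMA}(2)[r]$ is the class of languages with a QMA(2) verifier that has at most $r(n)$ crossing gates. Its completeness $c_1$ and soundness $c_0$ must be efficiently computable and satisfy $c_1-c_0\ge2^{-\mathrm{poly}(n)}$.

**Definition 3.** $\exists[f]\mathrm{PSPACE}$ is the class of languages whose members are exactly the inputs with a valid proof of length $f(n)p(n)$, for some polynomial $p$. Validity is decided by a deterministic polynomial-space machine with read-only random access to the proof.

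**Theorem 9.** *Let $r(n)\ge2$ be polynomially bounded and computable in time $\mathrm{poly}(n)$. Then*
$$\mathrm{PreciseQMA}(2)[r]=\exists[4^r]\mathrm{PSPACE}.$$

*Proof of $\subseteq$.* A crossing gate is a sum of two tensor products of contractions. As in [SW11], the acceptance operator $Q$ is therefore a sum of $4^r$ such products. Taking Hermitian parts makes it $M$-decomposable with $M=2\cdot4^r$.

Summing over paths computes the entries of the factors in polynomial space, with any exponentially small error. We may thus assume that these entries are dyadic, at a negligible cost in the gap. Put $\epsilon=(c_1-c_0)/20$.

For Hermitian $X$ with $\|X\|\le M$, define
$$\rho[X]=\frac{(X+2MI)^t}{\operatorname{Tr}(X+2MI)^t},\qquad t=\Big\lceil\frac{6M}\epsilon\ln\frac{4Md}\epsilon\Big\rceil.$$
The eigenvalues more than $\epsilon/2$ below the top have total weight at most $d(1-\frac\epsilon{6M})^t\le\frac\epsilon{4M}$. Hence $\langle X,\rho[X]\rangle\ge\lambda_{\max}(X)-\epsilon$.

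The classical proof is a vector $y\in[-1,1]^M$ with $O(\log(M/\epsilon))$ bits per coordinate. It determines
$$\rho=\rho[A(y)],\qquad\xi_i=\langle A_i,\rho\rangle,\qquad\sigma=\rho[B(\xi)].$$
The machine accepts if $\langle Q,\rho\otimes\sigma\rangle\ge(c_0+c_1)/2$.

Soundness holds because $\rho\otimes\sigma$ is a product state for every $y$. For completeness, let $y^\star\in\mathrm{SP}(B)$ attain the last maximum in (1), and take $y$ with $\|y-y^\star\|_1\le\epsilon$. Then
$$\langle Q,\rho\otimes\sigma\rangle\ge\xi\cdot y^\star-\epsilon\ge\langle A(y),\rho\rangle-2\epsilon\ge\lambda_{\max}(A(y))-3\epsilon\ge\mathrm{OptSep}(Q)-4\epsilon.$$

After clearing denominators, the test consists of a constant number of rounds of integer arithmetic and matrix powering. All dimensions, exponents and bit lengths are $2^{\mathrm{poly}(n)}$. These operations lie in uniform NC [Gat93], so the test runs in polynomial space [Bor77].

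*Proof of $\supseteq$.* Suppose the proofs have length $4^rp(n)$. Fix the input and encode the machine's configurations by $S=\mathrm{poly}(n)$ bits. Let $f_x$ be the next-configuration map on proof $x$, with halting configurations as fixed points. Each evaluation of $f_x$ reads at most one bit of $x$.

We obtain a checker by Bennett's reversible simulation [Ben89]. For registers $u,v$, let $G_0(u,v)$ XOR $f_x(u)$ into $v$. This takes two queries, one to load the proof bit and one to unload it. Using scratch registers $w_0,\dots,w_{S-1}$ initialized to zero, define
$$G_{h+1}(u,v)=G_h(u,w_h)\,G_h(w_h,v)\,G_h(u,w_h).$$
By induction, $G_h(u,v)$ XORs the $2^h$-th iterate of $f_x$ at $u$ into $v$ and restores its scratch registers.

The checker writes the initial configuration in $u$ and applies $G_S(u,v)$. It projects $v$ onto the accepting configurations, applies $G_S(u,v)$ again, and clears $u$. Its amplitude is 1 if $x$ is accepted and 0 otherwise.

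Both $\tau$ and $D$ are $2^{\mathrm{poly}(n)}$. The registers used by each call to $G_0$ are determined by the ternary digits of its index. Each $K_t$ is a product of a constant number of Hadamard gates, efficiently computable permutations and diagonal projections. Its entries are therefore computable in polynomial time.

Put $m=r-1$, $M=4^m-1$ and $b=8p(n)$, so that $(M-1)b\ge4^rp(n)$. Theorem 7 gives $Q=\sum_iA_i\otimes B_i$ with efficiently computable entries, dimension $2^{\mathrm{poly}(n)}$ and gap $2^{-\mathrm{poly}(n)}$. Pad $d$ to a power of two. It remains to measure $Q$ with $r$ crossing gates.

Let $X$ be one of the $A_i$ or $B_i$. A side holding $\rho$ can produce a random sign with mean $\langle X,\rho\rangle/d$, as follows. Write
$$X=\sum_wX^{(w)},\qquad X^{(w)}=\sum_aX_{a\oplus w,a}|a\oplus w\rangle\langle a|.$$
Each $X^{(w)}$ is the ancilla-zero block of a unitary that rotates one ancilla, controlled on $a$, and then XORs $w$ into $a$. The Hadamard test for this unitary, with $w$ uniformly random, has the required mean. Polynomially many gates implement it with any exponentially small error. Call this procedure *sampling $X$*.

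Let $P_1,\dots,P_M$ be the nonidentity Pauli strings on $m$ qubits. The verifier is shown in Figure 1.

---

1. Side 2 picks $i\in\{0,\dots,M\}$ uniformly. If $i\ge1$, it samples $B_i$ to get a sign $\theta$ and prepares $(I+\theta P_i)/2^m$. If $i=0$, it prepares $I/2^m$.
2. Apply a CNOT from each of these $m$ qubits to a fresh qubit on side 1. Side 2 measures its $m$ qubits in the Hadamard basis. With one more CNOT, it reports whether all outcomes were $+$.
3. Side 1 picks $i'\in\{0,\dots,M\}$ uniformly. If the report is negative or $i'=0$, it accepts with probability $1/2$. Otherwise it measures $P_{i'}$ on the fresh qubits, samples $A_{i'}$, and accepts if the two signs agree.

**Figure 1:** A verifier with $m+1=r$ crossing gates.

---

Step 2 is one-bit teleportation [ZLC00] without the correction. The report is positive with probability $2^{-m}$, whatever state was prepared, and in that case side 1 holds the state. Since $\operatorname{Tr}P_iP_{i'}=0$ for $i\ne i'$, the acceptance probability on $\rho\otimes\sigma$ is
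$$\frac12+\frac{\langle Q,\rho\otimes\sigma\rangle}{2\cdot32^md^2}.$$
The gap is still $2^{-\mathrm{poly}(n)}$. All measurements can be deferred within their own sides. $\square$

**Remarks.** For $r=O(\log n)$ the class is PSPACE, so the bound of [SW11] survives an exponentially small gap. The union over polynomial $r$ is NEXP, which recovers [Per12]. In between, the class contains $\mathrm{NTIME}(2^{r(n)}\mathrm{poly}(n))$, because a computation tableau can serve as the proof. At this gap, extending the PSPACE bound to any $r=\omega(\log n)$ would put superpolynomial nondeterministic time in PSPACE.

In [SW11] the ancillas form a third register, and CNOTs between it and the proofs are counted too. This changes $r$ by at most a constant. In one direction, merge that register with side 1. In the other, let the provers supply the ancillas and test them with two CNOTs per side: copy a spare qubit to a fresh flag, flip the spare qubit if all ancillas are zero, and copy it again. Accept only if both flags and the output are 1. Hence Theorem 9 also holds in their model once $r$ exceeds an absolute constant.

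## 5 Tight bounds for local Hamiltonian cases

Write $\mathcal E(H)$ for the minimum energy of $H$ over product states of the parties.

**Problem 2** ($k$-partite $l$-local Hamiltonian problem [SW11]). Each of $k$ parties has $n$ qubits. The input is a threshold $a$ and a sum $H$ of polynomially many $l$-local terms of norm at most 1. Decide whether $\mathcal E(H)\le a$ or $\mathcal E(H)\ge a+n^{-c}$.

**Theorem 10.** *Fix $k,l\ge2$ and let $s=\lfloor l/2\rfloor$.*

*(a) For every constant $c$, Problem 2 can be solved in time $2^{O(n^s\log n)}$.*

*(b) Under ETH there are constants $c,\gamma>0$ for which it cannot be solved in time $O(2^{\gamma n^s\log n})$.*

*Proof of (a).* We guess local marginals, as in [SW11, CS12], but only those on at most $s$ qubits. Expand $H$ in Pauli strings. Let $\Lambda=\mathrm{poly}(n)$ bound the sum of the absolute values of the coefficients.

For each party $t$ and each Pauli string $P$ of weight at most $s$ on that party, guess $\xi_{t,P}\in[-1,1]$ from a grid of spacing $\epsilon$. Put
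$$\mathrm{err}_t(\rho)=\max_P|\langle P,\rho\rangle-\xi_{t,P}|.$$

Since $2(s+1)>l$, each string in $H$ has weight above $s$ on at most one party. Replace every factor of weight at most $s$ by its guess. This turns $H$ into a sum $\sum_tH_t$ of single-party operators. On any product state, the energy changes by at most $\Lambda\sum_t\mathrm{err}_t(\rho_t)$. Therefore
$$\sum_t\min_\rho\big(\langle H_t,\rho\rangle+\Lambda\,\mathrm{err}_t(\rho)\big)$$
is at least $\mathcal E(H)$ for every guess. For the guess nearest to an optimal state, it is at most $\mathcal E(H)+2k\Lambda\epsilon$.

Take $\epsilon=n^{-c}/(10k\Lambda)$. There are $2^{O(n^s\log n)}$ guesses, and each requires $k$ semidefinite programs of size $2^{O(n)}$. $\square$

For (b), it suffices to treat $k=2$ and $l=2s$. We reduce from the following case of Theorem 1 of Cygan et al. [CFG+17].

**Fact.** Let $q=\max(3,\lfloor M^{1/3}\rfloor)$. Under ETH there is $\gamma'>0$ such that no $O(2^{\gamma'M\log M})$ algorithm decides, given simple graphs $G$ on $M$ vertices and $\Gamma$ on at most $q$ vertices, whether $G$ has a homomorphism to $\Gamma$.

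Pad $\Gamma$ with isolated vertices so that its vertex set is $\mathbb Z_q$. The second party will supply one phase for each vertex of $G$. The first party will read these phases as vertices of $\Gamma$.

### Registers and penalties

We use a product-state version of the projection lemma of [KKR06].

**Lemma 11.** *Let $\|H\|\le\kappa$. For $t=1,2$, let $P_t\ge0$ act on party $t$, with nontrivial kernel and all nonzero eigenvalues at least 1. Let $\mathcal E_0$ be the minimum of $H$ over product states in $\ker P_1\otimes\ker P_2$. Then, for $\Lambda>0$,*
$$\mathcal E_0-8\kappa^{3/2}\Lambda^{-1/2}\le\mathcal E\big(H+\Lambda(P_1+P_2)\big)\le\mathcal E_0.$$

A *register* is a space with a basis that includes a distinguished vector $|0\rangle$. An operator on it is *light* if it is a linear combination of diagonal operators and operators $|a\rangle\langle0|$ and $|0\rangle\langle a|$. A *register Hamiltonian* is a Hermitian sum of terms of two kinds: arbitrary operators on one register, and products of two light operators on different registers.

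**Lemma 12.** *Let $H$ be a register Hamiltonian on a constant number of registers of dimension $O(M)$, divided between two parties. Suppose the number and norms of its terms, and $1/\epsilon$, are at most $\mathrm{poly}(M)$. In polynomial time one can construct a $2s$-local Hamiltonian $H'$ on two parties of $\Theta(M^{1/s})$ qubits, with terms of norm at most $\mathrm{poly}(M)$, such that $|\mathcal E(H')-\mathcal E(H)|\le\epsilon$.*

Both lemmas are proved in Appendix A.

### Supplying the phases

Give each party a register with basis $|0\rangle,\dots,|M\rangle$. Define
$$H_{\rm lock}=\tfrac13I+\sum_{i=1}^M\Big(M\,|i\rangle\langle i|\otimes|i\rangle\langle i|-|0\rangle\langle i|\otimes|i\rangle\langle0|-|i\rangle\langle0|\otimes|0\rangle\langle i|\Big).$$
The diagonal term forces uniform amplitudes, as in the Motzkin–Straus argument [MS65]. On the second register, put
$$Z_i=3\sqrt{M/2}\,|0\rangle\langle i|,\qquad z_i(v)=\langle v|Z_i|v\rangle.$$

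**Lemma 13.** *For every $z\in\mathbb T^M$ there is a unit vector $v$ with $z(v)=z$ such that $v\otimes v$ has energy 0 under $H_{\rm lock}$. Conversely, every product state $u\otimes v$ has energy $\eta\ge0$. If $\eta\le1/12$, then $\big||z_i(v)|-1\big|=O(M\sqrt\eta)$ for all $i$.*

*Proof.* For the first claim, take $v=\sqrt{2/3}\,|0\rangle+\sum_iz_i|i\rangle/\sqrt{3M}$. The energy is $\frac13+\frac19-\frac49=0$.

For the converse, put $m_i=|u_iv_i|$ and $\mu=\sum_{i\ge1}m_i$. Then
$$\eta\ge\tfrac13+M\sum_{i\ge1}m_i^2-2m_0\mu=M\sum_{i\ge1}\Big(m_i-\frac\mu M\Big)^2+2\mu(1-m_0-\mu)+3\Big(\mu-\frac13\Big)^2.$$
Also $2(1-m_0-\mu)=\sum_{i\ge0}(|u_i|-|v_i|)^2$. So all three terms on the right are nonnegative, and each is at most $\eta$.

Suppose $\eta\le1/12$. The third term gives $\mu=\frac13+O(\sqrt\eta)$ and $\mu\ge\frac16$. The second then gives $|u_i|=|v_i|+O(\sqrt\eta)$ for all $i$, and $m_0=\frac23+O(\sqrt\eta)$. The first gives $m_i=\frac1{3M}+O(\sqrt\eta)$ for $i\ge1$. Since $|v_i|^2=m_i+O(\sqrt\eta)$,
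$$|z_i(v)|^2=\tfrac{9M}2|v_0|^2|v_i|^2=1+O(M\sqrt\eta).\qquad\square$$

### Reading the phases

A register Hamiltonian cannot, in general, control a transition in one register by the contents of others. We therefore allow uncontrolled transitions and forbid certain pairs of register values. The configurations that survive will form a tree.

The first party gets four more registers:

- $\mathsf I$ and $\mathsf J$ have values $0,\dots,M$.
- $\mathsf C$ has the value 0 and the values $(a,b,t)$, where $0\le a,b<q$ and $0\le t\le\ell+1$, with $\ell=3(a+b)$. The values with $t=\ell+1$ are *terminal*.
- $\mathsf F$ has values $0$, $(1,i)$, $(2,i)$ and $3$, where $1\le i\le M$. Their *types* are $0,1,2,3$ respectively.

All four have dimension $O(M)$, since $q^3=O(M)$. To each pair $(a,b)$ associate the word
$$\omega_0\omega_1\cdots\omega_\ell=0\,(130)^a\,(230)^b,$$
and put $\omega_{-1}=\omega_{\ell+1}=0$. A configuration $(\mathsf I,\mathsf J,\mathsf C,\mathsf F)$ is *legal* if it obeys the following rules. Each rule involves only two registers.

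1. If $\mathsf J\ne0$, then $\mathsf I$ and $\mathsf J$ are adjacent vertices of $G$.
2. If $\mathsf C\ne0$, then $\mathsf J\ne0$.
3. If $\mathsf C=0$, then $\mathsf F=0$. If $\mathsf C=(a,b,t)$, then $\mathsf F$ has type $\omega_{t-1}$ or $\omega_t$.
4. If $\mathsf F=(1,i)$, then $\mathsf I=i$.
5. If $\mathsf F=(2,j)$, then $\mathsf J=j$.

The *moves* are the following weighted transitions.

| Register | Moves | Weight |
|---|---|---|
| $\mathsf I$ or $\mathsf J$ | $0\to i$ | $1$ |
| $\mathsf C$ | $0\to(a,b,0)$ and $(a,b,t)\to(a,b,t+1)$ | $1$ |
| $\mathsf F$ | $0\to(1,i)$ and $0\to(2,i)$ | $z_i$ |
| $\mathsf F$ | $(1,i)\to3$, $(2,i)\to3$ and $3\to0$ | $1$ |

We claim that the moves between legal configurations form a tree directed away from $(0,0,0,0)$. The root has children $(i,0,0,0)$. Each of these has children $(i,j,0,0)$, one for each neighbor $j$ of $i$. Each of those has $q^2$ children $(i,j,(a,b,0),0)$. No other move of $\mathsf I$ or $\mathsf J$, or out of $\mathsf C=0$, joins legal configurations.

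Now fix $i,j,a,b$. By rules 4 and 5, the type of $\mathsf F$ determines its value. The move $t\to t+1$ requires this type to lie in
$$\{\omega_{t-1},\omega_t\}\cap\{\omega_t,\omega_{t+1}\}=\{\omega_t\}.$$
For $0<t<\ell$, the equality holds because three consecutive letters are distinct. At the two ends, it holds by the choice of $\omega_{-1}$ and $\omega_{\ell+1}$. For $1\le t\le\ell$, the only legal move of $\mathsf F$ goes from type $\omega_{t-1}$ to type $\omega_t$. For $t=0$ and $t=\ell+1$ there is none.

So these configurations form a single path, along which $\mathsf C$ and $\mathsf F$ move alternately. The path ends at $(i,j,(a,b,\ell+1),0)$, and the product of its weights is $z_i^az_j^b$. This proves the claim.

Let $\nu=\mathrm{poly}(M)$ be the number of legal configurations. Their degrees in the tree are given by the diagonal operator
$$\Delta=M[\mathsf I=0]+\sum_{i=1}^M(1+\deg_Gi)[\mathsf I=i][\mathsf J=0]+(1+q^2)[\mathsf J\ne0][\mathsf C=0]+2[\mathsf C\ne0]-[\mathsf C\text{ terminal}],$$
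where brackets denote diagonal projectors. Let $W(z)$ be the sum of the single-register transition operators in the table, multiplied by their weights.

Identify the span of the terminal values of $\mathsf C$ with $\mathbb C^q\otimes\mathbb C^q$, indexed by $(a,b)$. For $x\in\mathbb Z_q$, put $f_x=q^{-1/2}\sum_ae^{2\pi\mathrm iax/q}|a\rangle$. Let $\Pi$ be the projector on $\mathsf C$ onto the span of all $f_x\otimes f_{x'}$ for which $xx'$ is not an edge of $\Gamma$. Define
$$K(z)=\Delta-W(z)-W(z)^*+\Pi.$$

**Lemma 14.** *If $G$ has a homomorphism to $\Gamma$, then for some $z\in\mathbb T^M$ a unit vector supported on legal configurations has energy 0 under $K(z)$. Otherwise, for every $z\in\mathbb T^M$, every such vector has energy at least $g=1/(9\nu^3)$.*

*Proof.* For $z\in\mathbb T^M$ and $\psi$ supported on legal configurations,
$$\langle\psi|K(z)|\psi\rangle=\sum_{c\to c'}|\psi(c')-w_{cc'}\psi(c)|^2+\|\Pi\psi\|^2.\tag{2}$$
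The sum runs over the edges of the tree, with weights $w_{cc'}$. Let $\phi(c)$ be $\nu^{-1/2}$ times the product of the weights from the root to $c$. The sum in (2) vanishes at the unit vector $\phi$.

Put $h_i=q^{-1/2}\sum_az_i^a|a\rangle$. On the terminal configurations belonging to $(i,j)$, the vector $\phi$ equals $q\nu^{-1/2}h_i\otimes h_j$. Choose independent random $X_1,\dots,X_M\in\mathbb Z_q$ with $\Pr[X_i=x]=|\langle f_x|h_i\rangle|^2$. Then
$$\|\Pi\phi\|^2=\frac{q^2}\nu\sum_{(i,j)\text{ adjacent in }G}\Pr[X_iX_j\text{ is not an edge of }\Gamma].$$
If $i\mapsto x_i$ is a homomorphism, the choice $z_i=e^{2\pi\mathrm ix_i/q}$ makes this zero. If there is no homomorphism, every outcome violates some edge, so $\|\Pi\phi\|\ge\nu^{-1/2}$.

It remains to treat other vectors in the second case. Dividing out the phases of $\phi$ turns the sum in (2) into the Laplacian form of the tree. This form is at least $\|\chi\|^2/\nu^2$ on vectors $\chi$ of mean zero. Indeed, $\nu\|\chi\|^2$ is the sum of $|\chi(c)-\chi(c')|^2$ over unordered pairs, and Cauchy–Schwarz along a path bounds each summand by $\nu$ times the form.

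Let a unit vector $\psi=\lambda\phi+\psi^\perp$, with $\psi^\perp\perp\phi$, have energy $\epsilon$. Then $\|\psi^\perp\|\le\nu\sqrt\epsilon$ and $\|\Pi\psi\|\le\sqrt\epsilon$. Hence $|\lambda|\nu^{-1/2}\le(\nu+1)\sqrt\epsilon$, and
$$1\le|\lambda|+\|\psi^\perp\|\le3\nu^{3/2}\sqrt\epsilon.\qquad\square$$

*Proof of Theorem 10(b).* Let $K(Z)$ be obtained from $K(z)$ by replacing each $z_i$ with the operator $Z_i$ of the second party, and each $\bar z_i$ with $Z_i^*$. The moves with weight $z_i$ start at 0, so they are light, and so are the $Z_i$. Thus
$$H=\Lambda_0H_{\rm lock}+K(Z)$$
is a register Hamiltonian. Let $\kappa=\mathrm{poly}(M)$ bound $\|K(Z)\|$. For now, restrict the first party to legal configurations.

If a homomorphism exists, Lemmas 13 and 14 give a product state of energy 0.

Suppose none exists, and suppose a product state $u\otimes v$ has energy below $g/2$. Its energy under $H_{\rm lock}$ is at most $\eta=(\kappa+1)/\Lambda_0$. The marginal of $u$ on the first lock register is a mixture of pure states. One of them, paired with $v$, also has lock energy at most $\eta$.

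By Lemma 13, $z(v)$ is then within $O(M\sqrt\eta)$ of some $z'\in\mathbb T^M$ in each coordinate. For a large enough $\Lambda_0=\mathrm{poly}(M)$, we have $\eta\le1/12$ and
$$\|K(z(v))-K(z')\|=O(M^2\sqrt\eta)\le g/2.$$
The lock energy is nonnegative, so Lemma 14 gives total energy at least $g/2$. This is a contradiction.

To remove the restriction to legal configurations, add a polynomially large multiple of the number of violated rules. This penalty is a sum of products of two diagonal operators. By Lemma 11, it leaves a gap of at least $g/4$.

Finally, apply Lemma 12 and rescale so that all terms have norm at most 1. The result is an instance of Problem 2 with $n=\Theta(M^{1/s})$ and inverse polynomial gap. Since $n^s\log n=O(M\log M)$, the Fact proves (b). $\square$

**Remarks.** The bipartite problem reduces to the ordinary local Hamiltonian problem in polynomial time [CS12]. An ordinary instance on $n'$ qubits can be solved in time $2^{O(n')}$. Under ETH, therefore, no such reduction can have $n'=o(n^{\lfloor l/2\rfloor}\log n)$.

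## References

[BBBV97] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26, 1997.

[Ben89] C. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18, 1989.

[BH15] F. Brandão, A. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065.

[BHMT02] G. Brassard, P. Høyer, M. Mosca, A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[BI75] E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

[Bor77] A. Borodin. On relating time and space to size and depth. *SIAM J. Comput.* 6, 1977.

[BT09] H. Blier, A. Tapp. All languages in NP have very short quantum proofs. *ICQNM*, 2009.

[CFG+17] M. Cygan, F. Fomin, A. Golovnev, A. Kulikov, I. Mihajlin, J. Pachocki, A. Socała. Tight lower bounds on graph embedding problems. *J. ACM* 64, 2017. arXiv:1602.05016.

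[CHLS26] N.-H. Chia, A. Hasegawa, F. Le Gall, Y.-C. Shen. Fine-grained complexity for quantum problems from size-preserving circuit-to-Hamiltonian constructions. arXiv:2602.14379.

[CS12] A. Chailloux, O. Sattath. The complexity of the separable Hamiltonian problem. *CCC*, 2012. arXiv:1111.5247.

[FL16] B. Fefferman, C. Lin. Quantum Merlin Arthur with exponentially small gap. arXiv:1601.01975.

[Gat93] J. von zur Gathen. Parallel linear algebra. In *Synthesis of Parallel Algorithms*, 1993.

[Gha10] S. Gharibian. Strong NP-hardness of the quantum separability problem. *Quantum Inf. Comput.* 10, 2010.

[GLS93] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1993.

[GR22] S. Gharibian, D. Rudolph. Quantum space, ground space traversal, and how to embed multi-prover interactive proofs into unentanglement. arXiv:2206.05243.

[Gur03] L. Gurvits. Classical deterministic complexity of Edmonds' problem and quantum entanglement. *STOC*, 2003.

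[HJL22] H. Hu, B. Jiang, Z. Li. Complexity and computation for the spectral norm and nuclear norm of order three tensors with one fixed dimension. arXiv:2212.14775.

[HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM* 60, 2013.

[JWX26] F. G. Jeronimo, P. Wu, H. Xu. Optimal quantum de Finetti theorems via argmax rounding. arXiv:2608.02590.

[KKR06] J. Kempe, A. Kitaev, O. Regev. The complexity of the local Hamiltonian problem. *SIAM J. Comput.* 35, 2006.

[KSV02] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[MS65] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[Per12] A. Pereszlényi. Multi-prover quantum Merlin-Arthur proof systems with small gap. arXiv:1205.2761.

[SW11] Y. Shi, X. Wu. Epsilon-net method for optimizations over separable states. arXiv:1112.0808.

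[ZLC00] X. Zhou, D. Leung, I. Chuang. Methodology for quantum logic gate construction. *Phys. Rev. A* 62, 2000.

## A Proofs of Lemmas 11 and 12

*Proof of Lemma 11.* The upper bound is immediate. Let $u\otimes v$ minimize the penalized Hamiltonian. Its energy is at most $\mathcal E_0\le\kappa$, so the expectation of $P_1+P_2$ is at most $2\kappa/\Lambda$. Each of $u$ and $v$ is therefore within $2\sqrt{\kappa/\Lambda}$ of a unit vector in the corresponding kernel. Replacing both changes the expectation of $H$ by at most $8\kappa\sqrt{\kappa/\Lambda}$. The penalty is nonnegative, and the lower bound follows. $\square$

*Proof of Lemma 12.* We use a constant-weight encoding; a similar trade of locality for qubits appears in the clocks of [CHLS26]. Label the nonzero values of a register by distinct tuples $a\in\{1,\dots,m\}^s$, where $m=\Theta(M^{1/s})$. Use $s$ blocks of $m$ qubits. Encode 0 by the all-zero string. Encode $a$ by the string with a single 1 in each block $t$, at position $a_t$.

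Let $\sigma_a$ be the product of $|1\rangle\langle0|$ on those $s$ qubits. The operator $\sigma_a^*$ sends the codeword $a$ to the codeword 0 and annihilates all other codewords. So the compressions of $\sigma_a$ and $\sigma_a\sigma_{a'}^*$ to the code space are $|a\rangle\langle0|$ and $|a\rangle\langle a'|$. The first operator is $s$-local. The second is $2s$-local, and is $s$-local when $a=a'$.

Since $|0\rangle\langle0|=I-\sum_{a\ne0}|a\rangle\langle a|$, every light operator is the compression of a sum of $s$-local terms. Every single-register operator is the compression of a sum of $2s$-local terms. Substituting these expressions into $H$ and taking the Hermitian part gives a $2s$-local $\tilde H$ whose compression is $H$. Its norm is at most $\mathrm{poly}(M)$.

Let $w_t$ be the Hamming weight operator of block $t$. For each register, use the penalty
$$\sum_tw_t(w_t-1)+\sum_t(w_t-w_1)^2+\sum_{a\text{ unused}}\sigma_a\sigma_a^*.$$
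It is diagonal and at most $2s$-local. It vanishes on codewords and is at least 1 on all other strings. Add these penalties to $\tilde H$ with a large enough polynomial coefficient, and apply Lemma 11. Idle qubits make the two parties equal in size. $\square$
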